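\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\decprob}[3]{%
  \begin{center}\begin{minipage}{0.9\linewidth}%
  \textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
  \end{minipage}\end{center}}
\newcommand{\scd}{\textsc{Set Cover with Demands}\xspace}
\newcommand{\scg}{\textsc{Set Cover with Demands and Groups}\xspace}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\title{Finding Small Multi-Demand Set Covers with Constant Additive Error in
Ladder-Free Systems is Fixed-Parameter Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

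\begin{document}
\maketitle

\begin{abstract}
In \scd, one selects $k$ sets that cover every element as often as it demands. We
ask how closely $k$ sets found in fixed-parameter time can meet the demands of a
yes-instance. For every hereditary class of covering systems without long ladders
(half graphs), we give a $k^{\cO(k)}\cdot\mathrm{poly}$-time algorithm that misses
each demand by at most a constant~$\rho$, an explicit invariant of the class. In
the variant where one set is taken from each of $k$ groups, error $\rho-2$ is
W[1]-hard on every such class with $\rho\ge2$. For this variant, the optimal error
is thus determined up to one.

The ladder condition and the superpolynomial time are both needed. For each
integer $\delta\ge2$, on systems where any $x$ sets form $\cO(x^\delta)$ Venn
cells, error $o(k^{1/2-1/(2\delta)})$ is W[1]-hard if ladders are allowed, and every
smaller power of $k$ is NP-hard even if they are not. We also show that if any $a$
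sets together miss at most $b$ elements, then $k+a-1$ sets meeting all demands can
be found in fixed-parameter time for $k+a+b$, whereas $k+a-2$ is W[1]-hard for each
$a\ge2$. We close with consequences for bribery in group identification.
\end{abstract}

\noindent This paper is about approximate solutions of the following problem:
\decprob{Set Cover with Demands}{A universe $U$ of $n$ elements, an integer demand
$d_y\ge0$ for each $y\in U$, a family $\cF$ of $m$ subsets of $U$, and a budget
$k\ge1$.}{Can $k$ members of $\cF$ be selected so that each $y\in U$ lies in at
least $d_y$ of them?}

Boehmer, Bredereck, Knop, and Luo~\cite{BBKL21} showed that the problem is
fixed-parameter tractable if the budget is small, every set misses few elements,
and every element is missed by few sets. Exact algorithms soon meet an obstacle:
elements that are missed by two sets and have demand $k-1$ already express
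\textsc{Independent Set}. We therefore keep the budget and ask by how much an
efficient algorithm has to fall short of the demands. In systems without long
ladders, such ubiquitous elements turn out to be the only source of error.

We need some terminology. The pair $(U,\cF)$ is a \emph{covering system}. Its sets
are indexed, so different members may have the same elements. For
$\cV\subseteq\cF$, let $\cV(y)$ consist of the members of $\cV$ that contain~$y$.
The \emph{deficit} of a selection is the least $r\ge0$ such that every $y$ lies in
at least $d_y-r$ selected sets. An algorithm has \emph{error}~$r$ if, on every
yes-instance, it selects $k$ sets with deficit at most~$r$. We say that error $r$
is W[1]-hard (or NP-hard) if this holds for distinguishing yes-instances from
instances in which all selections have deficit above~$r$. The parameter is $k$
unless stated otherwise, and $|I|$ is the input size.

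A \emph{subsystem} arises by deleting sets and elements. A class of covering
systems is \emph{hereditary} if it is closed under renaming and taking subsystems.
A \emph{ladder} of length $h$ consists of elements $y_1,\dots,y_h$ and sets
$G_1,\dots,G_h$ such that $y_i\in G_j$ if and only if $i\le j$. A class is
\emph{ladder-free}, or stable, if its ladders have bounded length. Examples are the
classes in which the incidence graph, or its bipartite complement, excludes a fixed
biclique.

The system $B(q,w)$ has $q$ parts of $w$ sets each. For every \emph{transversal},
that is, every choice of one set per part, it has one element, which is missed by
exactly these $q$ sets. The \emph{rank} of a hereditary class is the largest $q$
such that the class contains $B(q,w)$ for all $w$. It is zero if no $q\ge1$ has this
property. Since $B(q,2)$ contains a ladder of length $q$, ladder-free classes have
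finite rank.

Our algorithm works with the following ``colorful'' version of the problem:
\decprob{Set Cover with Demands and Groups}{A covering system $(U,\cF)$ with demands,
and nonempty groups $\cF_1,\dots,\cF_k\subseteq\cF$.}{Can one set be selected from
each group so that all demands are met? A set selected from several groups counts
several times.}

\begin{theorem}\label{th:main}
Let $\cC$ be a ladder-free hereditary class of rank $\rho$.
\begin{enumerate}
\item[(a)] On $\cC$, with or without groups, \scd has a deterministic algorithm with
error $\rho$ and running time $k^{\cO(k)}\cdot|I|^{\cO(1)}$.
\item[(b)] If $\rho\ge2$, then error $\rho-2$ is W[1]-hard for \scg on $\cC$.
\end{enumerate}
The remaining value depends on the class. For each $\rho\ge1$, with or without
groups, error $\rho-1$ is achievable in polynomial time on some such class and is
not achievable in fixed-parameter time on another, unless
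$\mathrm{FPT}=\mathrm{W[1]}$.
\end{theorem}

To compare this with earlier work, let $\pi(x)$ be the largest number of different
\emph{traces} $\cV(y)$, $y\in U$, on a subfamily $\cV$ of at most $x$ sets. This is
the number of Venn cells, also known as the dual shatter function. If
$\pi(x)=\cO(x^\delta)$ with $\delta>1$, then rounding the linear program~\cite{LSV86}
with Matou\v{s}ek's discrepancy bound~\cite{Mat95,LM15} gives error
$\cO(k^{1/2-1/(2\delta)})$ in randomized polynomial time. On the other hand, the
$qw$ sets of $B(q,w)$ have $w^q$ traces, so the rank is at most
$\lfloor\delta\rfloor$. On ladder-free classes, Theorem~\ref{th:main} thus replaces
a power of $k$ by the constant $\lfloor\delta\rfloor$. Theorem~\ref{th:ladders}
shows that no such gain is possible in general when ladders are allowed.

The ladder-free classes of rank zero are the semi-ladder-free classes. For these,
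Fabia\'nski et al.~\cite{FPST19} and Guillemot~\cite{Gui} gave exact covering
algorithms, and \textsc{Partial Set Cover} can be solved with one extra
set~\cite{JKP23,KSSU26}. Exact algorithms also follow from first-order model checking
on monadically dependent classes~\cite{DMT26}. No class of rank at least two is of
this kind, since $B(2,w)$ is the complement of a subdivided biclique. The
approximation scheme of Badanidiyuru et al.~\cite{BKL12} for bounded VC-dimension
concerns the number of covered elements and gives no guarantee for an individual
element.

We measure ladders through the Littlestone dimension. An element $y$ \emph{splits}
$\cV$ if both $\cV(y)$ and $\cV\setminus\cV(y)$ are nonempty. Put $\dim\cV=0$ if no
element splits $\cV$, and otherwise
\[
 \dim\cV=1+\max_{y\text{ splits }\cV}\ \min\{\dim\cV(y),\ \dim(\cV\setminus\cV(y))\}.
\]
We use two known facts. First, a class is ladder-free if and only if $\dim\cF$ is
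bounded on it (Shelah; see~\cite{ALMM19}). Second, suppose that elements are
presented one at a time, and a predictor has to guess whether each of them belongs
to a fixed unknown member of $\cV$, learning the truth after each guess. Then
$\dim\cV$ is the least possible worst-case number of mistakes~\cite{Lit88}. In
particular, passing to a subfamily never increases the dimension. Moreover,
\begin{equation}\label{eq:union}
 \dim(\cV_1\cup\dots\cup\cV_M)\le\sum_{i=1}^M(\dim\cV_i+1),
\end{equation}
because a predictor can try the $M$ families in turn.

Part (a) of Theorem~\ref{th:main} will follow from the next theorem, which also
allows prices.

\begin{theorem}\label{th:alg}
Fix $r\ge0$ and $w\ge2$. On covering systems without a subsystem $B(r+1,w)$, \scg has
a deterministic algorithm with error $r$ and running time
$(kL)^{\cO(kL)}\cdot|I|^{\cO(1)}$, where $L=\max\{2,\dim\cF\}$. If the sets have
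prices, then the output costs no more than a cheapest solution. The constant in
$\cO(kL)$ depends on $r$ and $w$, and the degree of the polynomial does not.
\end{theorem}

The algorithm first approximates the unknown solution by majority votes
$Z_1,\dots,Z_k\subseteq U$, which need not belong to $\cF$. It then replaces each
$Z_j$ by a random member of $\cF$ that rarely differs from $Z_j$ on any given element.
Such distributions are related to the good sets of Malliaris and Shelah~\cite{MS14}
and to the voting predictors of Hanneke et al.~\cite{HLM21}. We obtain them by the
usual reweighting method (see~\cite{BG95}).

\begin{lemma}\label{lem:sample}
Let $\cV\subseteq\cF$ be nonempty, $Z\subseteq U$, and $N\ge1$ an integer. In time
polynomial in $|I|$ and $N$, one can compute a set $Y\subseteq U$ with
$|Y|\le N\ln m+1$ and, if some member of $\cV$ agrees with $Z$ on $Y$, also a
\emph{sample} $G_1,\dots,G_N\in\cV$ such that
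\begin{enumerate}
\item[(i)] each element lies in at most $\log_2(3n)$ of the symmetric differences
$G_i\triangle Z$, and
\item[(ii)] no $G_i$ costs more than any member of $\cV$ that agrees with $Z$ on $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give every element the weight $\omega(y)=1$. Call $F\in\cV$ \emph{light} if
$\omega(F\triangle Z)\le\omega(U)/N$. For $i=1,\dots,N$, let $G_i$ be a cheapest light
member, and double the weights in $G_i\triangle Z$. Stop early if there is no light
member.

If all $N$ steps succeed, then the final total weight is at most $n(1+1/N)^N<3n$, which
gives~(i). In this case, let $\omega$ be the weights at the start of a step that
picked a most expensive $G_i$, and let $\cB$ consist of the members of $\cV$ that are
cheaper than this $G_i$. If we stopped early, let $\omega$ be the last weights and
$\cB=\cV$.

In both cases, no member of $\cB$ is light for $\omega$. By averaging, every nonempty
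$\cB'\subseteq\cB$ has an element $y$ that lies in $F\triangle Z$ for more than
$|\cB'|/N$ of its members $F$. We repeatedly add such an element to $Y$ and discard
these members. As $m(1-1/N)^i<1$ for $i>N\ln m$, all of $\cB$ is discarded within
$N\ln m+1$ repetitions. So no member of $\cB$ agrees with $Z$ on $Y$. Hence, if some
member of $\cV$ does, then we did not stop early and (ii) holds.
\end{proof}

The next lemma is where the rank enters. Its counting step goes back to
Erd\H{o}s~\cite{Erd64}.

\begin{lemma}\label{lem:round}
Suppose that $(U,\cF)$ has no subsystem $B(q,w)$, where $q\ge1$ and $w\ge2$, and let
\[\varepsilon=\big(q\,w^{q+1}\,k^{q w^q}\big)^{-1}.\]
Let $Z_1,\dots,Z_k\subseteq U$, and let $G_1,\dots,G_k$ be independent random members
of $\cF$ with $\Pr[y\notin G_j]\le\varepsilon$ for all $j$ and all $y\in Z_j$. Then, with
positive probability, every element lies in fewer than $q$ of the sets
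$Z_j\setminus G_j$.
\end{lemma}

\begin{proof}
Fix $q$ of the indices, say $1,\dots,q$. Call $(G_1,\dots,G_q)$ \emph{bad} if some
element lies in $Z_j\setminus G_j$ for all $j\le q$, and fix one such element as the
\emph{witness} of each bad tuple. Let $\eta$ be the probability of being bad. There
are at most $k^q$ choices of indices, so it suffices to prove $\eta<k^{-q}$.

Draw $w$ independent copies $G_{j,1},\dots,G_{j,w}$ of each $G_j$. Let $P_h$ be the
probability that $(G_{1,i_1},\dots,G_{q,i_q})$ is bad for all $i_1,\dots,i_h\in[w]$ when
$i_{h+1}=\dots=i_q=1$. Thus $P_0=\eta$. For $h\ge1$, condition on all copies other
than those of $G_h$, and let $T$ be the conditional probability of the event defining
$P_{h-1}$. The event defining $P_h$ then has conditional probability $T^w$. Jensen's
inequality gives $P_h=\mathbb{E}[T^w]\ge P_{h-1}^w$. Hence all $w^q$ transversals are
bad with probability at least $\eta^{w^q}$.

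Now fix a transversal and a position $(j,i)$ outside it. Consider the event that the
transversal is bad and $G_{j,i}$ misses its witness. The witness lies in $Z_j$ and is
independent of $G_{j,i}$, so this event has probability at most $\varepsilon$. There
are fewer than $qw^{q+1}$ such events.

Suppose that all transversals are bad and none of these events occurs. Then each
witness is missed at exactly the positions of its transversal. It follows that the
witnesses are different and, as $w\ge2$, so are the $qw$ sets. They form a subsystem
$B(q,w)$, which is impossible. Therefore
$\eta^{w^q}<qw^{q+1}\varepsilon=k^{-qw^q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Let $q=r+1$, take $\varepsilon$ from Lemma~\ref{lem:round}, and put
$N=\lceil\log_2(3n)/\varepsilon\rceil$. For each group $j$, we maintain a nonempty
family $\cV_j$ of candidates. To \emph{ask} $(j,y)$ means to branch on whether the set
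selected from group $j$ contains $y$. The answer ``yes'' replaces $\cV_j$ by
$\cV_j(y)$, and the answer ``no'' replaces it by $\cV_j\setminus\cV_j(y)$. An answer
that would make $\cV_j$ empty is not explored. An answer is a \emph{surprise} if it
differs from the answer that the current vote $Z_j$ would give. We explore all
branches of Algorithm~\ref{alg:near} and output a cheapest selection that is returned.

\begin{algorithm}[tb]
\caption{NearCover}\label{alg:near}
\begin{algorithmic}[1]
\State $\cV_j:=\cF_j$ for all $j\in[k]$
\Loop
  \State $Z_j:=\{y\in U: |\cV_j(y)|\ge|\cV_j|/2\}$ for all $j\in[k]$
  \If{some $y$ lies in fewer than $d_y$ of $Z_1,\dots,Z_k$}
    \State Fix such a $y$ and ask $(j,y)$ for all $j\in[k]$
    \If{there was no surprise in this round}
      \State Reject this branch\label{ln:reject}
    \EndIf
  \Else
    \State Apply Lemma~\ref{lem:sample} to $\cV_j$, $Z_j$, $N$ to obtain $Y_j$, for all $j\in[k]$
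    \State Ask $(j,y)$ for all $j\in[k]$ and $y\in Y_j$
    \If{there was no surprise in this round}
      \State Return one set from each sample such that the deficit is at most $r$\label{ln:return}
    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

We first check that line~\ref{ln:return} can be carried out. At this point, the
members of the nonempty family $\cV_j$ agree with $Z_j$ on $Y_j$, so
Lemma~\ref{lem:sample} has produced a sample for each $j$. By~(i), independent
uniformly random entries $G_1,\dots,G_k$ of the $k$ samples satisfy the hypothesis of
Lemma~\ref{lem:round}. So for some choice of entries, each element lies in at most $r$
of the sets $Z_j\setminus G_j$. As $Z_1,\dots,Z_k$ meet all demands, this choice has
deficit at most $r$. We find it by trying all $N^k$ choices.

Next, every branch terminates. A surprise for group $j$ leaves at most half of the
candidates that $\cV_j$ had at the start of the round. Hence a branch has at most
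$k\log_2m+1$ rounds and asks at most
\[D=(k\log_2m+1)\cdot k\,(N\ln m+1)\]
questions.

Let $(F^*_1,\dots,F^*_k)$ be a cheapest solution, and follow the branch that answers
all questions according to it. On this branch, $F^*_j\in\cV_j$ throughout.
Line~\ref{ln:reject} is not reached, because the solution covers $y$ more often than
the votes do. So the branch ends in line~\ref{ln:return}. There, $F^*_j$ agrees with
$Z_j$ on $Y_j$, and by~(ii) the set returned for group $j$ costs no more than $F^*_j$.

It remains to count the branches, which we do as in the expert construction
of Ben-David et al.~\cite{BPS09}. Whenever a question $(j,y)$ has two possible answers,
one of them decreases $\dim\cV_j$. Fix such an answer and call it \emph{rare}. The
algorithm need not know which answer this is. A branch contains at most $kL$ rare
answers, and it is determined by their positions in its sequence of questions. So
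there are at most $(D+1)^{kL}$ branches.

With $\Lambda=\ln(3nm)$, both $N$ and $D$ are bounded by $(2k\Lambda)^{\cO(1)}$. The total
time is therefore $(2k\Lambda)^{\cO(kL)}\cdot|I|^{\cO(1)}$. The claimed bound follows from
\begin{equation}\label{eq:log}
 \Lambda^x\le x!\,e^{\Lambda}=3nm\cdot x!\qquad\text{for all }x\in\mathbb{N}.
\end{equation}
This completes the proof.
\end{proof}

To solve the problem without groups, we use color coding. One can construct
$e^kk^{\cO(\log k)}\log m$ partitions of $\cF$ into $k$ groups such that any $k$ sets lie
in different groups of one of them~\cite{NSS95}. We run the algorithm on each
partition and keep the cheapest output. A ladder-free hereditary class of rank $\rho$
has bounded dimension and excludes $B(\rho+1,w)$ for some $w\ge2$. This proves
Theorem~\ref{th:main}(a), also in the presence of prices.

\subsection*{Introducing Multiplicities and Capacities}

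If sets may be selected several times, we apply Theorem~\ref{th:alg} with
$\cF_1=\dots=\cF_k=\cF$. So Theorem~\ref{th:main}(a) holds with multiplicities as well.

Suppose now that each element $y$ also has a capacity $c_y\le k$, an upper bound on the
number of selected sets containing it. We add a \emph{mirror} of $y$. This is a new
element with demand $k-c_y$ that lies in exactly the sets missing $y$. Mirrors leave the
dimension unchanged and at most double $\pi$. If $\pi(x)\le Cx^\delta$ and
$q=\lfloor\delta\rfloor+1$, then the new system has no subsystem $B(q,w)$ once
$w^q>2C(qw)^\delta$. This gives the following.

\begin{corollary}\label{cor:cap}
Fix $C$ and $\delta\ge0$. Consider covering systems with $\pi(x)\le Cx^\delta$ for all
$x\ge1$, and let $L=\max\{2,\dim\cF\}$. If some $k$ sets respect all demands and
capacities, then in $(kL)^{\cO(kL)}\cdot|I|^{\cO(1)}$ time one can find $k$ sets of no
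larger price that violate each demand and each capacity by at most
$\lfloor\delta\rfloor$.
\end{corollary}

For example, \textsc{Dominating Set with Quotas} is the case where the sets are the
closed neighborhoods of a graph and at most $k$ of them are selected. Chatterjee et
al.~\cite{CGSSU26} proved it W[1]-hard on $K_{3,3}$-free graphs. In a $K_{t,t}$-free graph,
these systems have no ladder of length $3t$. They also satisfy $\pi(x)=\cO(x^t)$, since
any $t$ vertices have fewer than $t$ common neighbors. So for fixed $t$, the quotas of a
yes-instance can be met up to $t$ in $k^{\cO(k)}\cdot|I|^{\cO(1)}$ time.

\subsection*{Bounding the Error from Below}

A \emph{2-CSP} has a set $X$ of variables over a finite domain and a set $E$ of binary
constraints, at most one for each pair of variables. We assume that each constraint
can be satisfied on its own and that each variable occurs in a constraint. The 2-CSP is
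\emph{$\rho$-list satisfiable} if each variable can be given a list of at most $\rho$
values such that every constraint is satisfied by some pair of values from its two
lists. Guruswami, Ren, and Sandeep~\cite[Theorem~14]{GRS24} showed that for every fixed
$\rho$ it is W[1]-hard, with parameter $|X|$, to distinguish satisfiable 2-CSPs from those
that are not $\rho$-list satisfiable.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Given a 2-CSP, we create a group $(x_1,\dots,x_{i-1};e)$ of \emph{level} $i$ for every
$i\in[\rho]$, all $x_1,\dots,x_{i-1}\in X$, and every $e\in E$. It has one set for each
assignment to $x_1,\dots,x_{i-1}$ and the two variables of $e$ that satisfies $e$. The
groups are disjoint, and their number $k$ is at most $\rho|X|^{\rho+1}$. Two sets
\emph{conflict} if they give different values to some variable. For any $\rho$ pairwise
conflicting sets, one from each level, we create an element with demand $k-1$ that is
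missed by exactly these sets.

The construction takes polynomial time. It yields a subsystem of some $B(\rho,w)$, with
the levels as parts, and thus a member of $\cC$. If the 2-CSP is satisfiable, then the
restrictions of a satisfying assignment do not conflict and form a solution.

Suppose that the 2-CSP is not $\rho$-list satisfiable, and select any set from each group.
We define variables $x_1,\dots,x_\rho$ in this order. Given $x_1,\dots,x_{i-1}$, let the
list of a variable $x$ contain the values that $x$ receives from the sets selected in the
groups $(x_1,\dots,x_{i-1};e)$ with $x\in e$. These lists satisfy every constraint, so one
of them has more than $\rho$ values. Let $x_i$ be its variable.

We now choose selected sets $G_\rho,\dots,G_1$ in this order, where $G_i$ comes from a
group $(x_1,\dots,x_{i-1};e)$ with $x_i\in e$. Each of $G_{i+1},\dots,G_\rho$ gives a value
to $x_i$. Since the list of $x_i$ has more than $\rho$ values, $G_i$ can be chosen to differ
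from all of them on $x_i$. The chosen sets conflict pairwise. Their element is covered
$k-\rho$ times, so the deficit is at least $\rho-1$.
\end{proof}

On the class of all subsystems of the systems $B(\rho,w)$, error $\rho-1$ is easy to
achieve. We discard every set that misses an element of demand $k$ and make an arbitrary
selection from the rest. Elements of demand $k$ are then fully covered, and all others are
covered at least $k-\rho$ times. This class has rank $\rho$ and is ladder-free, because
each element is missed by at most $\rho$ sets.

The next theorem gives a class on which error $\rho$ is optimal. By color coding, it also
rules out error $\rho-1$ with groups, so it completes the proof of Theorem~\ref{th:main}.
It shows as well that $\lfloor\delta\rfloor$ cannot be improved in
Corollary~\ref{cor:cap}.

\begin{theorem}\label{th:tight}
For each $\rho\ge1$, there is a ladder-free hereditary class of rank $\rho$ with
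$\pi(x)\le(4x+1)^\rho$ on which error $\rho-1$ is W[1]-hard for \scd.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Multicolored Clique}~\cite{CFK15} with parts $V_1,\dots,V_p$,
where $p\ge2$, and edge sets $E_{ij}$ between them. Let $\kappa=p+\binom p2$. The
\emph{base system} has one set for each vertex and each edge. We describe an element by
the subfamily of sets that contain it. The base elements are all $V_i$, all $E_{ij}$, and
\[(V_i\setminus\{v\})\cup\{e\in E_{ij}: v\in e\}\qquad\text{for }v\in V_i\text{ and }j\ne i.\]
A cover by at most $\kappa$ sets consists of one vertex from each $V_i$ and one edge from
each $E_{ij}$, and each of these edges has to contain the two corresponding vertices. So
such covers are exactly the multicolored cliques.

Our instance consists of $2\rho-1$ disjoint copies of the sets of the base system, with
$k=(2\rho-1)\kappa$. It has two kinds of elements. The union of any $\rho$ base elements
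from different copies is an element with demand $\rho$. The union of any $\rho-1$ entire
copies is an element with demand $(\rho-1)\kappa$.

If there is a clique, then selecting it in each copy meets all demands. Suppose that there
is none, and select any $k$ sets. If $\rho$ copies receive more than $\kappa$ sets each, then
the other $\rho-1$ copies receive at most $(\rho-1)\kappa-\rho$ sets in total. Otherwise,
$\rho$ copies receive at most $\kappa$ sets each. Then each of them has an uncovered base
element, and the union of these is not covered at all. In both cases, the deficit is at
least $\rho$.

Let $\cC$ consist of all subsystems of these systems. Call the base elements and the entire
copies \emph{pieces}, and fix $x$ sets. An edge lies in four pieces. If a piece contains no
fixed edge, then its trace is empty or arises from a fixed vertex $v$ in one of three ways:
as the trace of the copy of $v$, of the part of $v$, or of that part without $v$. So the
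pieces have at most $4x$ nonempty traces. Every element is a union of at most $\rho$
pieces, which gives $\pi(x)\le(4x+1)^\rho$. Hence the rank is at most $\rho$. It equals
$\rho$, since the parts $V_1$ of $\rho$ copies carry a subsystem $B(\rho,|V_1|)$.

Within one copy, each element acts as a piece or is empty. For an unknown edge of the copy,
a predictor that answers ``yes'' only on pieces already confirmed makes at most four
mistakes. For an unknown vertex, a predictor answers ``no'' on base elements until a mistake
reveals the part. It then answers ``yes'' on the base elements built from this part, until
a second mistake reveals the vertex. By~\eqref{eq:union}, $\dim\cF\le8(2\rho-1)$, so $\cC$ is
ladder-free.
\end{proof}

\subsection*{Introducing Ladders}

We now show that bounded rank alone does not give constant error. In the worst case over
systems with ladders, fixed-parameter time improves on the rounding bound
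$\cO(k^{1/2-1/(2\delta)})$ by at most a constant factor.

\begin{theorem}\label{th:ladders}
Let $\delta\ge2$ be an integer and $\alpha=\frac12-\frac1{2\delta}$. There is a constant $C$
such that the following holds for \scd on systems with $\pi(x)\le Cx^\delta$ for all
$x\ge1$.
\begin{enumerate}
\item[(a)] Error $g(k)$ is W[1]-hard for every computable $g\colon\mathbb{N}\to\mathbb{N}$
with $g(k)=o(k^\alpha)$.
\item[(b)] Error $k^{\alpha-\eta}$ is NP-hard for every $\eta\in(0,\alpha)$, even if
$\dim\cF\le C$.
\end{enumerate}
\end{theorem}

The idea of composing a hard instance with a system of large discrepancy is due to
Charikar, Newman, and Nikolov~\cite{CNN11}, who used it to prove NP-hardness under a bounded
shatter function. What (b) adds is the bound on the dimension. For (a), variables with
unboundedly many values have to be compared without increasing the exponent $\delta$, and
this is what the ladders do.

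\begin{proof}
We reduce from 2-CSPs with domain $[h]$ in which each variable occurs in at most four
constraints. Their satisfiability is W[1]-hard with parameter $|X|$, as they include
\textsc{Grid Tiling}~\cite{CFK15}. It is NP-hard for $h=3$, as they include
\textsc{3-Coloring} on graphs of maximum degree four~\cite{GJS76}.

\emph{Construction.} Let $q\ge4$ be a power of $4$, to be chosen later. Put
$P=\mathbb{F}_q^\delta$ and $K=|P|=q^\delta$. Since $K$ is a square, the expanders of Gabber
and Galil~\cite{GG81} give an explicit set $\Sigma$ of five permutations of $P$, including the
identity, with the following property for an absolute constant $\gamma\in(0,1]$: every
$A\subseteq P$ with $|A|\le K/2$ satisfies $|\sigma(A)\setminus A|\ge\gamma|A|$ for some
$\sigma\in\Sigma$.

A \emph{block} is a variable or a constraint, and $\kappa=|X|+|E|$ is the number of blocks.
The \emph{labels} of a variable are its values, and the labels of a constraint are its
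satisfying assignments. We write $\lambda_u$ for the value that a label $\lambda$ gives to the
variable $u$. There is a set $F(v,z,\lambda)$ for each block $v$, each $z\in P$, and each label
$\lambda$ of $v$. The budget is $k=\kappa K$.

The \emph{links} are the triples $(u,u,\sigma)$ with $u\in X$ and $\sigma\in\Sigma$, and the
triples $(u,e,\mathrm{id})$ with $u\in e\in E$. With respect to a link $(u,v,\sigma)$, we call
$F(u,z,\lambda)$ a \emph{left item} and $F(v,\sigma(z),\lambda)$ a \emph{right item}. Both have
\emph{position} $z$ and \emph{value} $\lambda_u$. For each link, each affine hyperplane
$H\subseteq P$, and each $t\in\{0,\dots,h\}$, we create an element that lies in exactly
\begin{itemize}
\item the left items with position in $H$ and value at most $t$, and
\item the right items with position in $H$ and value greater than $t$.
\end{itemize}
If $v=u$, a set is both a left and a right item, but it satisfies at most one of the two
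conditions. The element has demand $K/q=|H|$, and we add its mirror with demand $k-K/q$.

\emph{Completeness.} Given a satisfying assignment, select $F(v,z,\lambda)$ for all $v$ and $z$,
where $\lambda$ is the restriction of the assignment to $v$. Each position in $H$ contributes
exactly one set to the element above. So all demands, including those of the mirrors, are met.

\emph{Soundness.} Consider $k$ sets with deficit at most $r$. Fix a link and a threshold $t$.
Let $f(z)+1$ count the selected left items with position $z$ and value at most $t$, together
with the selected right items with position $z$ and value greater than $t$. The elements and
their mirrors ensure that $f(H):=\sum_{z\in H}f(z)$ satisfies $|f(H)|\le r$ for every
hyperplane $H$.

List the hyperplanes, with repetitions, as $\{z:\langle\xi,z\rangle=\theta\}$ for
$\xi\in P\setminus\{0\}$ and $\theta\in\mathbb{F}_q$. A point lies in $K-1$ of them, and two
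different points lie together in $K/q-1$ of them. Hence
\[
 Kq\,r^2\ \ge\ \sum_Hf(H)^2
 =\Big(K-\frac Kq\Big)\sum_zf(z)^2+\Big(\frac Kq-1\Big)\Big(\sum_zf(z)\Big)^2
 \ \ge\ \frac K2\sum_zf(z)^2 .
\]
As $f$ takes integer values, it is nonzero on at most $\beta:=2qr^2$ points.

Every block $v$ is the second entry of a link. Taking $t=0$, we see that for all but at most
$\beta$ points $z$, exactly one set $F(v,z,\lambda)$ is selected. Denote its label by
$\lambda(v,z)$, and let $\lambda(v,z)$ be an arbitrary label of $v$ at the other points. For
every link $(u,v,\sigma)$ and every $t$, it follows that
\begin{equation}\label{eq:link}
 \lambda(u,z)\le t\iff\lambda(v,\sigma(z))_u\le t
 \qquad\text{for all but at most $3\beta$ points $z$.}
\end{equation}

Fix a variable $u$ and let $A_t=\{z:\lambda(u,z)\le t\}$. By~\eqref{eq:link}, both $A=A_t$ and
$A=P\setminus A_t$ satisfy $|\sigma(A)\setminus A|\le3\beta$ for all $\sigma\in\Sigma$. So the
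smaller of the two has at most $3\beta/\gamma$ points. Let $\psi(u)\in[h]$ be the least $t$ with
$|A_t|>K/2$. Then $\lambda(u,z)=\psi(u)$ for all but at most $6\beta/\gamma$ points $z$.

Now let $e$ be a constraint containing $u$. We apply~\eqref{eq:link} to $(u,e,\mathrm{id})$ with
$t=\psi(u)-1$ and $t=\psi(u)$. This gives $\lambda(e,z)_u=\psi(u)$ for all but at most
$12\beta/\gamma$ points. If $24\beta/\gamma<K$, then some label $\lambda(e,z)$ agrees with $\psi$
on both variables of $e$, so $\psi$ satisfies every constraint. For an unsatisfiable 2-CSP, we
therefore have $48qr^2\ge\gamma K$, that is,
\[ r\ge c\,K^\alpha\qquad\text{with }c=\sqrt{\gamma/48}. \]

\emph{Traces.} Fix $x$ sets and an element that is not a mirror, given by a link, $H$, and $t$.
Call an item of the link \emph{visible} if it is one of the $x$ sets and its position lies in
$H$. If no item is visible, then the trace is empty. Otherwise, let $t'$ be the largest value of
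a visible item that is at most $t$, or $t'=0$ if there is no such value. Let $H'\subseteq H$ be
the affine hull of the positions of the visible items. Replacing $(H,t)$ by $(H',t')$ does not
change the trace.

Choose a visible item, with value $t'$ if $t'>0$. Since $H'$ has dimension at most $\delta-1$, we
can extend it to a sequence of $\delta$ visible items, possibly with repetitions, whose
positions affinely span $H'$. The trace is determined by these $\delta$ sets, by whether each is
used as a left or a right item, by whether $t'=0$, and by the link. The first set leaves at most
nine possible links. Including the mirrors, we get $\pi(x)\le2+36(2x)^\delta$.

\emph{Dimension for $h=3$.} Mirrors can be ignored. A predictor answers ``no'' until its first
mistake. After that, at most two blocks, and thus at most $18$ pairs $(v,\lambda)$, remain
possible for the unknown set $F(v,z,\lambda)$. For a fixed pair, each element either lies in none
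of these sets or tests whether $\sigma^{-1}(z)\in H$, for some $\sigma\in\Sigma$ and some
hyperplane $H$. For each $\sigma$, the predictor keeps an affine subspace known to contain
$\sigma^{-1}(z)$, and it answers ``yes'' if $H$ contains this subspace. Each mistake lets it
reduce the dimension of one subspace, so it makes at most $5\delta$ mistakes.
By~\eqref{eq:union}, $\dim\cF\le1+18(5\delta+1)$.

\emph{Choice of $q$.} The instance can be built in time polynomial in $K$ and the size of the
2-CSP. For (a), we search for a $q$ with $g(\kappa K)<cK^\alpha$. It exists because
$g(k)=o(k^\alpha)$, and it depends only on $\kappa$. For (b), we take the least $q$ with
$K^\eta>\kappa/c$. Then $K$ is polynomial in $\kappa$, and $k^{\alpha-\eta}<cK^\alpha$.
\end{proof}

\subsection*{Introducing Extra Sets}

In dense systems, one can meet the demands exactly by spending a few more sets. Call a covering
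system \emph{$(a,b)$-dense} if the union of any $a$ different members misses at most $b$
elements, where $a\ge1$ and $b\ge0$. This covers each of the two conditions of~\cite{BBKL21}
separately. A system whose sets miss at most $b$ elements each is $(1,b)$-dense. A system whose
elements are missed by fewer than $a$ sets each is $(a,0)$-dense.

\begin{theorem}\label{th:dense}
Given a yes-instance of \scd on an $(a,b)$-dense system, together with $a$ and $b$, one can find
at most $k+a-1$ sets that meet all demands in fixed-parameter time for $k+a+b$. Unless
$\mathrm{FPT}=\mathrm{W[1]}$, there is no $a\ge2$ for which $k+a-2$ sets can be guaranteed in
fixed-parameter time for $k+b$.
\end{theorem}

For $a=1$, the algorithm is exact. This case also follows, by taking complements, from the
algorithm of Chatterjee et al.~\cite{CGSSU26} for quotas and small sets.

\begin{proof}
By color coding, we may assume that there are disjoint groups $\cV_1,\dots,\cV_k$ and that some
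solution has one set in each. Let $N=a+b+b\binom{k+a}{a}$. This time, $Z_j$ denotes the union of
the current members of $\cV_j$. We apply the following rules as long as possible, and reject a
branch in which a group becomes empty.
\begin{enumerate}
\item Delete $F\in\cV_j$ if $F$ and the sets $Z_i$ with $i\ne j$ together fail to meet some
demand.
\item Ask $(j,y)$ if $y\in Z_j$ is missed by at least $|\cV_j|/N$ members of $\cV_j$.
\end{enumerate}
On the branch that answers according to the solution, no set of the solution is removed. So at
least one branch is not rejected.

An answer ``yes'' multiplies $|\cV_j|$ by at most $1-1/N$, so it occurs at most $N\ln m$ times per
group. An answer ``no'' removes $y$ from $Z_j$. After $b+1$ such answers, $\cV_j$ has fewer than
$a$ members, and each further answer removes one. So ``no'' occurs at most $a+b$ times per group.
A branch is determined by the positions of its answers ``no''. Hence there are at most
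$\big(k(N\ln m+a+b)+1\big)^{k(a+b)}$ branches, which is a fixed-parameter bound
by~\eqref{eq:log}.

Consider a branch in which no rule applies and no group is empty. By Rule~1, the sets
$Z_1,\dots,Z_k$ meet all demands. If all groups have at most $N$ members, then by Rule~2 every
member of $\cV_j$ equals $Z_j$, and any selection is a solution. So assume that $|\cV_1|>N$. Then
$|U\setminus Z_1|\le b$. We put $\cV_j=\cV_1$ and $Z_j=Z_1$ for $k<j\le k+a-1$.

We choose pairwise different sets $G_j\in\cV_j$ for $j=1,\dots,k+a-1$ in this order. An element is
\emph{critical} if it lies outside $Z_1$ or is missed by $a$ of the sets chosen so far. There are
always at most $N-a$ critical elements. We require $G_j$ to contain all critical elements of
$Z_j$. By Rule~2, at least $a|\cV_j|/N>0$ members of $\cV_j$ do so. If $\cV_j=\cV_1$, then this
number exceeds $a$, so one of these members is still unused.

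By construction, each element $y$ lies in at most $a$ of the sets $Z_j\setminus G_j$. Let $z$ be
the number of indices $j\le k$ with $y\in Z_j$. If $y$ lies in no $Z_j\setminus G_j$ with $j\le k$,
then it is covered at least $z\ge d_y$ times. Otherwise, Rule~1 did not delete such a set $G_j$,
so $z-1\ge d_y$. Moreover, $y\in Z_1$, since $y$ was not critical when $G_j$ was chosen. Thus $y$ is
covered at least $z+(a-1)-a\ge d_y$ times.

For the lower bound, take the instance from the proof of Theorem~\ref{th:main}(b) with $\rho=a$.
For each group, add an element with demand $1$ that lies in exactly the sets of this group. Any
$a$ sets together miss at most one of the old elements, so the system is $(a,k+1)$-dense. A
satisfiable 2-CSP still gives a solution with $k$ sets.

Suppose that the 2-CSP is not $a$-list satisfiable. A family that meets all demands contains a set
from each group. By that proof, it contains $a$ sets that miss a common element of demand $k-1$.
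It therefore has at least $k+a-1$ members.
\end{proof}

\section*{Application: Bribery in Group Identification}

We return to the problem that motivated~\cite{BBKL21}. Each agent of a set $A$ either qualifies or
disqualifies each agent of $A$. Under the consent rule $f^{(s,1)}$ of Samet and
Schmeidler~\cite{SS03}, an agent is \emph{socially qualified} if it qualifies itself and is
qualified by at least $s$ agents in total.
\decprob{Constructive-$f^{(s,1)}$ Agent Bribery}{A set $A$ of agents with their opinions, a
threshold $s$, a target set $A^+\subseteq A$, and a budget $\ell$.}{Can all agents of $A^+$ be made
socially qualified by changing the opinions of at most $\ell$ agents?}
Boehmer et al.\ showed that this problem is W[1]-hard for $s+\ell$~\cite{BBKL20}. They also showed
that it is fixed-parameter tractable for $s+\Delta$, where $\Delta$ is the largest number of
targets qualified by a single agent~\cite{BBKL21}. Our results apply when agents qualify
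arbitrarily many targets. For $v\in A$, let $F_v$ be the set of targets that $v$ disqualifies.

\begin{corollary}
Consider a yes-instance of \textsc{Constructive-$f^{(s,1)}$ Agent Bribery}.
\begin{enumerate}
\item[(a)] If any $a$ agents qualify at most $b$ targets in common, then a successful bribery of at
most $\ell+a-1$ agents can be found in fixed-parameter time for $\ell+a+b$.
\item[(b)] If $(A^+,(F_v)_{v\in A})$ belongs to a fixed ladder-free hereditary class of rank
$\rho<s$, then a bribery of at most $\ell$ agents that succeeds under $f^{(s-\rho,1)}$ can be found
in $\ell^{\cO(\ell)}\cdot|I|^{\cO(1)}$ time.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the reduction from~\cite{BBKL21}. A bribed agent may be assumed to qualify everyone. Targets
that disqualify themselves have to be bribed, so we bribe them and reduce the budget. The demand of
a target is the number of qualifications that it still lacks to reach $s$. If all demands are zero,
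then we are done.

Bribing a further agent $v$ gives one more qualification to exactly the targets in $F_v$. So the
sets $F_v$ of the unbribed agents form a yes-instance of \scd for some $k$ within the remaining
budget. This system is a subsystem of $(A^+,(F_v)_{v\in A})$, and in case (a) it is $(a,b)$-dense.
We try all values of $k$ and apply Theorem~\ref{th:dense} for (a) and Theorem~\ref{th:main}(a)
for~(b).
\end{proof}

For instance, if any two agents qualify only few targets in common, then one additional bribe
suffices.

\begin{thebibliography}{99}\small

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies
finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{BKL12} A.~Badanidiyuru, R.~Kleinberg, and H.~Lee. Approximating low-dimensional coverage
problems. In \emph{SoCG}, 2012.

\bibitem{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In
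\emph{COLT}, 2009.

\bibitem{BBKL20} N.~Boehmer, R.~Bredereck, D.~Knop, and J.~Luo. Fine-grained view on bribery for
group identification. In \emph{IJCAI}, 2020. Full version: arXiv:2105.08376.

\bibitem{BBKL21} N.~Boehmer, R.~Bredereck, D.~Knop, and J.~Luo. Finding small multi-demand set
covers with ubiquitous elements and large sets is fixed-parameter tractable. arXiv:2104.10124,
2021.

\bibitem{BG95} H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite
VC-dimension. \emph{Discrete Comput. Geom.} 14, 1995.

\bibitem{CNN11} M.~Charikar, A.~Newman, and A.~Nikolov. Tight hardness results for minimizing
discrepancy. In \emph{SODA}, 2011.

\bibitem{CGSSU26} S.~Chatterjee, S.~Gupta, S.~Saurabh, S.~Seetharaman, and A.~Upasana. Dominating
set with quotas: Balancing coverage and constraints. arXiv:2604.04912, 2026.

\bibitem{CFK15} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
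M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DMT26} J.~Dreier, N.~M\"ahlmann, and S.~Toru\'nczyk. First-order model checking on
monadically dependent graph classes. arXiv:2611.08143, 2026.

\bibitem{Erd64} P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs.
\emph{Israel J. Math.} 2, 1964.

\bibitem{FPST19} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk. Progressive
algorithms for domination and independence. In \emph{STACS}, 2019.

\bibitem{GG81} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators.
\emph{J. Comput. Syst. Sci.} 22, 1981.

\bibitem{GJS76} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph
problems. \emph{Theor. Comput. Sci.} 1, 1976.

\bibitem{Gui} S.~Guillemot. Parameterized covering in semi-ladder-free hypergraphs. Preprint,
2023.

\bibitem{GRS24} V.~Guruswami, X.~Ren, and S.~Sandeep. Baby PIH: Parameterized inapproximability of
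Min CSP. In \emph{CCC}, 2024. Theorem numbers refer to arXiv:2310.16344.

\bibitem{HLM21} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a
combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem{JKP23} P.~Jain, L.~Kanesh, F.~Panolan, S.~Saha, A.~Sahu, S.~Saurabh, and A.~Upasana.
Parameterized approximation scheme for biclique-free Max $k$-Weight SAT and Max Coverage. In
\emph{SODA}, 2023.

\bibitem{KSSU26} M.~Kundu, S.~Saha, S.~Saurabh, and A.~Upasana. Fixed budget vs.\ covering target:
The partial set cover boundary for bounded VC-dimension. arXiv:2608.03801, 2026.

\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.

\bibitem{LSV86} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and
matrices. \emph{European J. Combin.} 7, 1986.

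\bibitem{LM15} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the
edges. \emph{SIAM J. Comput.} 44, 2015.

\bibitem{MS14} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer.
Math. Soc.} 366, 2014.

\bibitem{Mat95} J.~Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces.
\emph{Discrete Comput. Geom.} 13, 1995.

\bibitem{NSS95} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters and near-optimal
derandomization. In \emph{FOCS}, 1995.

\bibitem{SS03} D.~Samet and D.~Schmeidler. Between liberalism and democracy. \emph{J. Econ. Theory}
110, 2003.

\end{thebibliography}

\end{document}
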